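\documentclass{article}

\usepackage[authoryear]{natbib}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage[a4paper,margin=2.5cm]{geometry}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Dend}{\Delta_{\mathrm{end}}}
\newcommand{\Mend}{M_{\mathrm{end}}}
\newcommand{\pt}[1]{\langle #1\rangle}

\title{The Price of Colors in the Colored Bin Packing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the Colored Bin Packing Problem (CBPP), items of equal color may not be neighbors in a bin. We ask how many bins this rule costs, compared with an optimal packing of the same items without colors. The answer is governed by the color discrepancy $\Delta$ of the items sorted by length. Any ordinary packing can be repaired in polynomial time with at most $\Delta$ extra bins, and every sequence of colors admits lengths for which $(\Delta-7)/6$ extra bins are necessary. We then consider $n$ items with independent random colors, the most likely of which has probability $p$. For the worst lengths, the expected price is $(2p-1)n+O(1)$ if $p>1/2$ and $\Theta(\sqrt n)$ if $p=1/2$. If $p<1/2$, the worst expected price over instances with ordinary optimum $m$ is $\frac14\log_{(1-p)/p}m+O(1)$. Finally, if $p<1/2$ and the lengths are independent samples from an arbitrary distribution, the expected price is bounded by a constant that depends only on $p$.
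\end{abstract}

\section{Introduction}

The \textit{Bin Packing Problem} (BPP) asks for the least number of bins of capacity $L$ that can hold a given set of items. In the \textit{Colored Bin Packing Problem} (CBPP), the items also have colors, and the contents of each bin must be arranged so that neighbors differ in color. The rule arises, for instance, when a broadcaster fills breaks of fixed duration and does not want two advertisements of the same kind in a row.

\citet{borges23} designed exact algorithms for the CBPP and built its first benchmark. Some of their instances have random colors. Others are hard BPP instances, colored with the help of a known optimal solution so that the optimal value does not change. Both constructions raise the same question: by how much does the optimal value change when a BPP instance is colored? We call this increase the \emph{price of colors}.

The total number of items of each color does not settle the question. Take $k$ white items of length $L$ and $k$ black items of length $L/k$. The colors are perfectly balanced, yet the optimum grows from $k+1$ to $2k$. The cause is that one color dominates a range of lengths. We show that, up to a constant factor in the worst case, this is the only cause.

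\subsection{Previous Works}

\citet{balogh13} introduced the problem with two colors, and \citet{dosa14} introduced the general problem. For two colors, \citet{balogh15} gave asymptotic approximation schemes. The guarantees in these works compare an algorithm with a colored optimum.

The \emph{color discrepancy} of a sequence is the largest excess of one color over all the others together in a contiguous segment. It is due to \citet{balogh13} for two colors and to \citet{bohm18} in general. The latter proved that a sequence of discrepancy $\Delta$ splits into $\Delta$ subsequences in which neighbors differ in color. Cutting these subsequences with Next Fit, as the online algorithms in these papers do, shows that the colored optimum is at most twice the ordinary optimum plus $\Delta$. This is the closest earlier comparison of the two optima that we know. We remove its factor of two by measuring the discrepancy in order of length.

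On the computational side, \citet{silva23} proposed heuristics and tested them on, among others, BPP instances with two, five, or twenty uniformly random colors. \citet{boyer26} developed a branch-and-price algorithm and reported that its lower bound often equals the trivial one. We are not aware of an earlier probabilistic analysis of the price of colors.

\subsection{Related Works}

We often place an item in the space left by a longer one, an idea from the linear grouping of \citet{vega81}. Additive guarantees for the BPP usually go through a linear relaxation, whose additive gap is at most logarithmic \citep{hoberg17} and, according to a recent preprint, unbounded \citep{openai26}. We compare the two integer optima directly, so this gap does not enter our bounds.

Some of our tools come from other areas. Lemma~\ref{lem:domino} adapts the proof that even cycles are $2$-choosable \citep{erdos79}. The logarithmic growth of the largest rise of a random walk with negative drift is classical \citep{iglehart72}. In Section~\ref{sec:iid}, we use the derivative formula of \citet{russo81}, local modifications in the spirit of \citet{aizenman91}, and the blocks formed by the majority vote algorithm of \citet{moore91}.

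\subsection{Our Contributions}

After the definitions of Section~\ref{sec:prelim}, we treat arbitrary colors in Section~\ref{sec:worst}. We give an algorithm that turns any ordinary packing into a colored one with at most $\Delta$ more bins, where $\Delta$ is the discrepancy of the sorted items. We also prove a converse for every sequence of colors. In Section~\ref{sec:random}, the colors are random and the lengths are arbitrary. The price undergoes a transition when one color has probability $1/2$, and below this value we determine its worst expectation up to an additive constant. In Section~\ref{sec:iid}, the lengths are random too, and we prove that below the transition the expected price is bounded, uniformly over all distributions of lengths. Section~\ref{sec:final} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$. An instance has a capacity $L$ and items $1,\dots,n$, with lengths
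\[
L\ge l_1\ge l_2\ge\dots\ge l_n>0
\]
and colors $c_1,\dots,c_n\in[Q]$. Copies of an item are listed separately, and ties in length may be broken in any way. A bin is \emph{feasible} if its total length is at most $L$ and its items can be ordered so that neighbors differ in color. Let $\OPT$ be the least number of feasible bins that partition the items, and let $\OPT_0$ be the optimum when colors are ignored. The \emph{price of colors} is $\pi=\OPT-\OPT_0\ge0$.

For a set $S$ of items, $\delta_q(S)$ is the number of items of color $q$ in $S$ minus the number of other items in $S$. We define
\[
\Delta=\max_{q}\ \max_{a\le b}\ \delta_q(\{a,\dots,b\}),
\qquad
\Dend=\max_{q}\ \max_{a}\ \delta_q(\{a,\dots,n\}),
\]
so that $1\le\Dend\le\Delta\le n$.

For example, let $L=5$, with lengths $4,3,2,1$ and colors $1,2,3,1$. Then $\Delta=1$. The only ordinary packing in two bins puts the first and last items together, so $\pi=1$.

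\citet[Theorem~1]{borges23} proved that a set $S$ of total length at most $L$ is a feasible bin if and only if $\delta_q(S)\le1$ for every $q$. We call a set \emph{paired} if it splits into pairs of differently colored items and at most one further item. Each pair contributes at most zero to $\delta_q$, so a paired set of total length at most $L$ is a feasible bin.

A \emph{slot} is a length reserved in a bin for one item. The slots of a bin never exceed its available capacity, and an item \emph{fits} in any slot at least as long as itself. A \emph{domino} is a pair of slots, possibly in different bins.

\begin{lemma}\label{lem:domino}
Let a set of slots be partitioned into dominoes and at most one single slot. Suppose that each domino is given two items of different colors, each fitting in both of its slots, and that the single slot is given an item that fits in it. Then the items can be placed in their slots so that the items placed in each bin form a paired set.
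\end{lemma}

\begin{proof}
In each bin, group the slots arbitrarily into \emph{couples}, leaving at most one out. It suffices to give different colors to the two slots of every couple. Dominoes and couples are two matchings on the slots, so their union consists of paths and cycles in which the two kinds of edges alternate. The single slot is an end of a path.

Traverse each path from one end, starting at the single slot if the path contains it. On entering a domino, put in its first slot an item whose color differs from that in the previous slot, and put the other item in its second slot.

Now consider a cycle with dominoes $D_1,\dots,D_k$, in this order. If all of them have the same two colors, put the same color first in each. Otherwise, we may rotate the indices so that $D_1$ has a color that $D_k$ lacks. Put this color first in $D_1$ and continue as on a path. The couple joining $D_k$ to $D_1$ then has two colors as well.
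\end{proof}

\section{Arbitrary Colors}\label{sec:worst}

By Lemma~\ref{lem:domino}, we may forget which slots share a bin and concentrate on supplying dominoes with items. In this section, we give a condition under which this is possible and use it to repair ordinary packings.

\subsection{Serving Requests}

\begin{definition}
A \emph{list} is a finite sequence of items and requests. A \emph{double request} has demand $2$ and asks for two items of different colors. A \emph{single request} has demand $1$ and a \emph{forbidden color} in $\{0\}\cup[Q]$, and asks for one item of any other color. An item may serve at most one request, which must precede it in the list.
\end{definition}

No item has color $0$, so forbidding it imposes nothing. The \emph{cut} $i$ separates the first $i$ entries of a list from the rest. Its \emph{surplus} $\sigma_i$ is the number of items after the cut minus the demand after the cut. For cuts $i\le j$, consider the colors of the items and the forbidden colors of the single requests between them. Let $\delta_q(i,j)$ be the number of these colors equal to $q$ minus the number different from $q$.

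\begin{lemma}\label{lem:serve}
Let $r\ge0$ be an integer such that
\begin{equation}\label{eq:hall}
\delta_q(i,j)\le\sigma_i+\sigma_j+2r+1\qquad\text{for all cuts } i\le j\text{ and all }q\in[Q].
\end{equation}
Then all but at most $r$ units of demand can be served, by an assignment computable in polynomial time.
\end{lemma}

\begin{proof}
Fix $i\le j$ and $q$. Between the two cuts, let $a$ be the number of items of color other than $q$, let $d$ be the number of double requests, and let $f$ be the number of single requests that forbid $q$. Checking the contribution of each kind of entry gives $\sigma_i-\sigma_j-\delta_q(i,j)=2(a-d-f)$. By integrality, \eqref{eq:hall} therefore implies
\begin{equation}\label{eq:hall2}
\sigma_j+a-d-f\ge-r.
\end{equation}

We build a network. The source is joined to each request $\tau$ by an arc whose capacity is the demand of $\tau$. For each color $q\in[Q]$ that $\tau$ accepts, an arc of capacity $1$ joins $\tau$ to a node $(\tau,q)$. This node has arcs of infinite capacity to the items of color $q$ after $\tau$. Each item has an arc of capacity $1$ to the sink. Integral flows are valid partial assignments. Thus it suffices to show that every finite source-sink cut has capacity at least $D-r$, where $D$ is the total demand.

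Let $V$ be the set of items on the sink side. Each item outside $V$ contributes $1$ to the capacity. The arcs incident to a request $\tau$ contribute at least the smaller of its demand and the number of accepted colors occurring in $V$ after $\tau$. Let $j$ be the position of the last item of $V$, and let $q$ be its color. Let $i$ be the position of the last item of $V$ of another color, or $0$ if there is none. If $V$ is empty, take $i=j=0$ and any $q$.

A request before cut $i$ is followed by two colors of $V$, so it contributes its whole demand. The requests between the cuts contribute at least their demand minus $d+f$. The $a$ items between the cuts whose color is not $q$ lie outside $V$, as do all items after cut $j$. The capacity is therefore at least $D-d-f+a+\sigma_j$, which is at least $D-r$ by~\eqref{eq:hall2}.
\end{proof}

\subsection{Repairing a Packing}

Algorithm \textsc{Repair} receives a packing that ignores colors. It uses the number
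\[
k=\max\{\lfloor\Delta/2\rfloor+1,\ \Dend\}\le\Delta.
\]
\begin{enumerate}
\item Replace each item $u\le n-k$ by a slot $u$ of length $l_u$ in the same bin, and take all items out of the bins.
\item Form the dominoes $\{1,2\},\{3,4\},\dots$, leaving slot $n-k$ single if $n-k$ is odd.
\item List the items $1,\dots,n$. For each domino $\{2t-1,2t\}$, insert a double request just before item $2t$. For the single slot, insert a single request forbidding color $0$ just before item $n-k$.
\item Serve the requests by Lemma~\ref{lem:serve}, and fill the slots by Lemma~\ref{lem:domino}.
\item Put each unused item in a new bin.
\end{enumerate}

\begin{theorem}\label{thm:repair}
Algorithm \textsc{Repair} turns any ordinary packing into a feasible colored packing with at most $k$ additional bins, in polynomial time. In particular,
\[
\OPT\le\OPT_0+\Delta.
\]
\end{theorem}

\begin{proof}
An item that follows a request fits in the slots of that request. The total demand is $n-k$, so it is enough to verify~\eqref{eq:hall} with $r=0$.

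Call a cut \emph{open} if some request follows it. If an open cut has $u$ items before it, the demand before it is at least $u-1$. Its surplus is then at least $(n-u)-(n-k-u+1)=k-1$. The surplus of any other cut is the number of items after it.

Let $i\le j$. The forbidden color $0$ can only lower $\delta_q(i,j)$. If both cuts are open, then
\[
\delta_q(i,j)\le\Delta\le2(k-1)+1\le\sigma_i+\sigma_j+1.
\]
If only $i$ is open, moving $j$ to the end of the list lowers $\delta_q(i,j)$ by at most $\sigma_j$. Hence $\delta_q(i,j)\le\Dend+\sigma_j\le\sigma_i+\sigma_j+1$. If neither cut is open, then $\delta_q(i,j)\le\sigma_i$ and $\sigma_j\ge0$.
\end{proof}

The example of Section~\ref{sec:prelim} attains the bound for $\Delta=1$. For any $\Delta$, the bound is off by at most one bin, since $\Delta$ items of one color and length $L/\Delta$ have price $\Delta-1$.

\subsection{A Converse}

These examples use particular colors. In fact, $\Delta$ has the right order for every sequence of colors.

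\begin{theorem}\label{thm:converse}
For every sequence $c_1,\dots,c_n$ of discrepancy $\Delta$, there are non-increasing lengths for which $\pi\ge(\Delta-7)/6$.
\end{theorem}

\begin{proof}
Let $\delta_q(S)=\Delta$ for a segment $S$, with $n_1$ items before it, $n_2$ in it, and $n_3$ after it. Set $L=6$ and give these three groups the lengths $6$, $3$, and $2$. Then
\[
\OPT_0\le n_1+\lceil n_2/2\rceil+\lceil n_3/3\rceil\le n_1+n_2/2+n_3/3+7/6.
\]
Give weight $1$ to the items before $S$, weight $2/3$ to the items of color $q$ in $S$, and weight $1/3$ to the rest. In a feasible bin, an item of weight $2/3$ has at most one companion, and this companion has another color. No bin holds four items. Hence every feasible bin has weight at most $1$, and $\OPT$ is at least the total weight, which is $n_1+n_2/2+n_3/3+\Delta/6$.
\end{proof}

\section{Random Colors}\label{sec:random}

In this section, the lengths are fixed first. Each item then receives color $q$ with probability $p_q$, independently of the others. We write $p=\max_q p_q$. Constants hidden in $O_p(\cdot)$ depend only on $p$. The \emph{walk} of a color $q$ along a sequence records $\delta_q$ of its successive prefixes, starting with the empty one.

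\subsection{A Dominant Color}

\begin{theorem}\label{thm:dominant}
The largest value of $\E\pi$ over all lengths of $n$ items is $(2p-1)n+O_p(1)$ if $p>1/2$, and $\Theta(\sqrt n)$ if $p=1/2$.
\end{theorem}

\begin{proof}
Let $S_0,\dots,S_n$ be the walk of a most likely color. Each feasible bin contributes at most $1$ to $S_n$. If all lengths equal $L/n$, it follows that $\pi\ge\max\{S_n,0\}-1$, which gives both lower bounds.

For the upper bounds, merge all the other colors into one, which cannot decrease $\OPT$. Theorem~\ref{thm:repair} gives $\pi\le\max_uS_u-\min_uS_u$. If $p=1/2$, this has expectation at most $4\sqrt n$ by Doob's inequality. If $p>1/2$, write it as $S_n+\max_u(S_u-S_n)+\max_u(-S_u)$. The last two terms are maxima of simple random walks with negative drift, so they have expectation $O_p(1)$.
\end{proof}

\subsection{No Dominant Color}

From now on, $p<1/2$ and $\theta=\ln\frac{1-p}{p}$.

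\begin{theorem}\label{thm:log}
For every $m\ge1$, the supremum of $\E\pi$ over all lengths with $\OPT_0=m$, for any number of items, is
\[
\frac{\ln m}{4\theta}+O_p(1).
\]
For $Q\ge3$ equally likely colors, it is $\frac14\log_{Q-1}m+O_Q(1)$.
\end{theorem}

The theorem combines Lemmas~\ref{lem:upper} and~\ref{lem:lower}. Theorem~\ref{thm:repair} alone would give $(\ln n)/\theta+O_p(1)$. To gain the factor $4$ and to replace $n$ by $m$, we put new slots in the extra bins. We begin with a tail bound.

\begin{lemma}\label{lem:tail}
Let $M$ be the greatest height reached by the walk of any color along a sequence of independent random colors. Then $\Pr(M\ge t)\le e^{-\theta t}/p$ for every real $t$.
\end{lemma}

\begin{proof}
For $t<1$, the bound exceeds $1$. For $t\ge1$, by the gambler's ruin formula, the walk of $q$ reaches height $t$ with probability at most $(p_q/(1-p_q))^t\le(p_q/p)e^{-\theta t}$. Summing over $q$ gives the result.
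\end{proof}

\begin{lemma}\label{lem:upper}
If $\OPT_0=m$, then $\E\pi\le(\ln m)/(4\theta)+O_p(1)$.
\end{lemma}

\begin{proof}
Fix an optimal ordinary packing before drawing the colors. The items longer than $L/2$ are called \emph{guards} and stay in their bins. Renumber the other items $1,\dots,n$ by non-increasing length, where we may assume $n\ge1$. Replace each item $u$ by a slot $u$ of length $l_u$, and note that $l_u\le mL/u$. In each bin with a guard and at least one slot, the slot of least index is called \emph{guarded}.

Open $b=\lceil(\ln m)/(4\theta)\rceil$ new bins, each with two slots of length $L/2$. Open one more bin, with a slot of length $L/(2t^2)$ for every integer $t\ge1$ such that $2mt^2\le n$. These slots fit together, since $\sum_t1/(2t^2)<1$.

We arrange the slots and the items in one sequence. It begins with the $2b$ slots of the first $b$ new bins. Then, for $u=1,\dots,n$, it contains the new slot of length $L/(2t^2)$ if $u=2mt^2$, followed by slot $u$ and item $u$. Every item fits in all the slots before it. The number of new slots before item $u$ is
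\[
h(u)=2b+\big\lfloor\sqrt{u/(2m)}\big\rfloor,
\]
and we set $h(0)=0$.

Keep the first $n$ slots of the sequence and discard the others. Turn each kept guarded slot into a single request that forbids the color of its guard. Group the other kept slots, in order, into dominoes, with at most one single slot at the end. Each domino becomes a double request at the position of its later slot, and the single slot becomes a single request that forbids color $0$. We obtain a list with $n$ items and total demand $n$. The positions of its entries do not depend on the colors. Apart from color $0$, the colors read along it belong to distinct items, so they are independent.

Consider a cut with $u$ items before it, and call it \emph{final} if $u+h(u)\ge n$. A final cut is followed only by items. Any other cut is preceded by at least $u+h(u)$ kept slots, of which at most one belongs to a request after the cut. Its surplus is therefore at least $h(u)-1$. In particular, every surplus is at least $-1$.

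Ignore color $0$, which only lowers discrepancies. For $0\le u<n$, let $M_u$ be the variable of Lemma~\ref{lem:tail} for the colors read after item $u$, or from the beginning if $u=0$. Let $\Mend$ be the same variable for the list read backwards. Take cuts $i\le j$, with $u$ items before $i$. If $j$ is final, then $\delta_q(i,j)\le\Mend+\sigma_j$. Otherwise, neither cut is final and $\sigma_i+\sigma_j\ge2h(u)-2$. In this case $\delta_q(i,j)\le M_u+1$, because at most one guarded slot lies between item $u$ (or the beginning) and cut $i$. In both cases,
\[
\delta_q(i,j)-\sigma_i-\sigma_j\le R+3,
\qquad\text{where }
R=\max\Big\{\Mend,\ \max_{0\le u<n}\big(M_u-2h(u)\big)\Big\}\ge0.
\]
Thus Lemma~\ref{lem:serve} applies with $r=R+1$.

Serve the missing demand with at most $r$ dummy items of length zero and distinct new colors. Fill the guarded slots with their items, and the other slots by Lemma~\ref{lem:domino}. Each guard either is alone in its bin or forms a pair with the item in its guarded slot. Hence all bins are paired. Order each bin so that neighbors differ in color, and delete the dummies, splitting the bin at each of them. Finally, give each of the at most $r$ unused items its own bin. This shows that $\pi\le b+1+2r$.

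It remains to bound $\E R$. By Lemma~\ref{lem:tail},
\[
\Pr(R\ge t)\le\frac{e^{-\theta t}}p\Big(2+\sum_{u\ge1}e^{-2\theta h(u)}\Big)
\le\frac{e^{-\theta t}}p\Big(2+e^{-4\theta b}\sum_{z\ge0}2m(2z+1)e^{-2\theta z}\Big).
\]
Since $me^{-4\theta b}\le1$, we conclude that $\E R=O_p(1)$.
\end{proof}

\begin{lemma}\label{lem:lower}
For every $m$, there are lengths with $\OPT_0=m$ and $\E\pi\ge(\ln m)/(4\theta)-O_p(1)$.
\end{lemma}

\begin{proof}
Let $L=8m$. For $i\in[m]$, take an item $A_i$ of length $4m+i$ and an item $B_i$ of length $4m-i$. Then $\OPT_0=m$, and no bin holds three items. The only possible companions of $A_i$ are the items $B_j$ with $j\ge i$.

Let $q$ be a most likely color and let $I\subseteq[m]$ be an interval. For $i>\max I$, give $A_i$ weight $1$ and $B_i$ weight $0$. For $i\in I$, give $A_i$ weight $1$ if its color is $q$, and give $B_i$ weight $0$ if its color is not $q$. All other items have weight $1/2$. In a feasible bin, the companion of an item of weight $1$ has weight $0$. Thus every feasible bin has weight at most $1$, and summing the weights gives
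\[
\OPT\ge m+\tfrac14\,\delta_q(\{A_i,B_i:i\in I\}).
\]
Let $S_0,\dots,S_{2m}$ be the walk of $q$ along $A_1,B_1,A_2,B_2,\dots$, and let $H=\max_{u\le v}(S_v-S_u)$. Extending a segment to whole pairs lowers its discrepancy by at most $2$, so $\pi\ge(H-2)/4$.

Continue the walk indefinitely and cut it at its first visits to $-1,-2,\dots$. The pieces are independent. For an integer $t\ge1$, each piece rises $t$ above its starting point with probability
\[
\frac{e^\theta-1}{e^{\theta(t+1)}-1}\ge(1-e^{-\theta})e^{-\theta t}.
\]
The first $\lceil(1-2p)m\rceil$ pieces end by time $2m$ whenever $S_{2m}\le-(1-2p)m$. By Hoeffding's inequality, this fails with probability at most $e^{-(1-2p)^2m/4}$. With $\gamma=(1-2p)(1-e^{-\theta})$, we obtain
\[
\Pr(H<t)\le\exp(-\gamma me^{-\theta t})+e^{-(1-2p)^2m/4}.
\]
The sum of these bounds over $1\le t\le(\ln m)/\theta$ is $O_p(1)$. Hence $\E H\ge(\ln m)/\theta-O_p(1)$.
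\end{proof}

\section{Random Colors and Random Lengths}\label{sec:iid}

The lengths in Lemma~\ref{lem:lower} complement each other exactly. We now show that the logarithm disappears when the lengths are sampled independently, whatever their distribution.

\begin{theorem}\label{thm:iid}
For every $p<1/2$, there is a constant $C(p)$ with the following property. Let the lengths of $n$ items be independent samples from any distribution on $(0,L]$, which may depend on $n$. Let the colors be drawn as in Section~\ref{sec:random}, independently of the lengths. Then $\E\pi\le C(p)$.
\end{theorem}

We will cut the sorted items into blocks that split into pairs of different colors, and round each length up to the greatest in its block. The usual analysis of linear grouping charges as many bins as there are items in the largest block, which is of order $\log n$. The next two subsections show that, for random lengths, the expected cost of such a rounding is constant.

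We represent the lengths as $\varphi(x)$, where $x$ is uniform on $[0,n]$ and $\varphi\colon[0,n]\to[0,L]$ is a non-increasing quantile function. For a multiset $X$ of $n$ points in $[0,n]$, let $F(X)$ be the ordinary optimum for the lengths $\varphi(x)$, $x\in X$. We write $X\preceq X'$ if the points of $X$ can be matched to those of $X'$ so that each is at most its partner. Equivalently, the sorted sequences compare term by term. We write $Z+r\pt{x}$ for the multiset $Z$ with $r$ copies of $x$ added.

\begin{definition}
A bounded measurable function $G$ of multisets of $n$ points in $[0,n]$ is \emph{regular} if $G(X)\ge G(X')$ whenever $X\preceq X'$, and $G(Z+r\pt0)-G(Z+r\pt n)\le r$ for every $r$ and every multiset $Z$ of $n-r$ points.
\end{definition}

Changing one point changes $F$ by at most $1$, and shortening items cannot increase it. Thus $F$ is regular.

\subsection{Local Oscillations}

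For a regular $G$, a real $\ell\in[0,n)$, and an integer $0\le N\le n$, define
\[
W(\ell,N)=\int_0^{n-\ell}\E\big[G(Y+N\pt t)-G(Y+N\pt{t+\ell})\big]\,dt,
\]
where $Y$ consists of $n-N$ independent uniform points of $[0,n]\setminus[t,t+\ell]$. The integrand lies between $0$ and $N$, so $W(\ell,N)\le nN$. The next lemma removes the dependence on $n$.

\begin{lemma}\label{lem:window}
There is an absolute constant $K$ such that $W(\ell,N)\le K(\ell+N+1)^6$ for every $n$ and every regular $G$.
\end{lemma}

\begin{proof}
Write $s=\ell+N+s_0$, where $s_0\ge10$ is an absolute constant chosen below. Let $\kappa$ be the supremum of $W(\ell,N)/s^6$ over all $\ell$ and $N$, which is finite for fixed $n$. We bound $\kappa$ in terms of itself.

If $n\le s^5$, then $W(\ell,N)\le s^6$. Suppose that $n>s^5$, and put $a=s^4$. The values of $t$ outside $[a,n-\ell-a]$ contribute at most $2aN\le s^6$. For the other values, let $y_-$ and $y_+$ be the numbers of points of $Y$ in
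\[
J_-=[t-a,t)\qquad\text{and}\qquad J_+=(t+\ell,t+\ell+a].
\]
Their joint law does not depend on $t$. Each is binomial, with mean $a(n-N)/(n-\ell)\in[a-1,2a]$. Call $Y$ \emph{good} if $y_-,y_+\ge a-s^3$, and \emph{bad} otherwise. By Chernoff's bound, $Y$ is bad with probability at most $2e^{-s^2/5}$.

\emph{Good samples.} Let $k=\lfloor\ell\rfloor$ and $r=N+k$. Form $Z$ from $Y$ by deleting $k$ uniformly chosen points from each of $J_-$ and $J_+$, and adding $k$ independent uniform points of $[t,t+\ell]$. Then $Z$ has $n-r$ points, and
\begin{equation}\label{eq:sandwich}
Z+r\pt{t-a}\preceq Y+N\pt t,
\qquad
Y+N\pt{t+\ell}\preceq Z+r\pt{t+\ell+a}.
\end{equation}
For the first relation, match the added points with those deleted from $J_+$. For the second, match them with those deleted from $J_-$.

Let $Z^*$ consist of $n-r$ independent uniform points of $[0,n]$. Divide $[0,n]$ into four regions: $J_-$, $[t,t+\ell]$, $J_+$, and the remainder. Given their numbers of points in these regions, $Z$ and $Z^*$ have the same law. On the good event, the density of the law of $Z$ relative to that of $Z^*$ is therefore a ratio of multinomial probabilities, namely
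\[
\frac{(n-N)!}{(n-N-k)!\,n^k}\cdot\Big(\frac n{n-\ell}\Big)^{n-N}\cdot\frac{k!}{\ell^k}\cdot
\frac{a^{2k}\,(y_--k)!\,(y_+-k)!}{y_-!\,y_+!}.
\]
The first factor is at most $1$. The second is at most $\exp(\ell+\ell^2/(n-\ell))\le e^{k+2}$. The third equals $1$ if $k=0$, and is at most $se^{-k}$ by Stirling's bound. The fourth is at most $(1-2/s)^{-2s}\le e^5$. Hence the density is at most $e^7s$.

The function $g(x)=\E G(Z^*+r\pt x)$ does not depend on $t$, is non-increasing, and satisfies $g(0)-g(n)\le r$. By~\eqref{eq:sandwich}, the good samples contribute at most
\[
e^7s\int_a^{n-\ell-a}\big(g(t-a)-g(t+\ell+a)\big)\,dt\le e^7s\,(\ell+2a)\,r\le3e^7s^6.
\]

\emph{Bad samples.} Let $Y'$ be the part of $Y$ outside $[t-a,t+\ell+a]$, and let $N'=N+y_-+y_+$. By monotonicity,
\[
G(Y+N\pt t)-G(Y+N\pt{t+\ell})\le G(Y'+N'\pt{t-a})-G(Y'+N'\pt{t+\ell+a}).
\]
Given $y_-$ and $y_+$, the multiset $Y'$ consists of $n-N'$ independent uniform points outside the larger interval. After integration over $t$, the bad samples contribute at most
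\[
\E\big[\mathbf 1_{\mathrm{bad}}\,W(\ell+2a,N')\big]
\le\kappa\,\E\big[\mathbf 1_{\mathrm{bad}}\,(s+2a+y_-+y_+)^6\big].
\]
The binomial variable $y_-+y_+$ has mean at most $4a$, so its twelfth moment is $O(a^{12})$. By the Cauchy--Schwarz inequality, the last expectation is $O(s^{24}e^{-s^2/10})$, with an absolute constant. We choose $s_0$ so that it is at most $s^6/2$ for all $s\ge s_0$.

Adding the contributions and taking the supremum gives $\kappa\le1+3e^7+\kappa/2$. Hence $\kappa\le2+6e^7$, and we may take $K=(2+6e^7)s_0^6$.
\end{proof}

Let $X$ have points $x_1\le\dots\le x_n$. For $i<j$, let $X_{ij}^-$ be obtained by moving all of $x_i,\dots,x_j$ to $x_i$, and let $X_{ij}^+$ be obtained by moving them to $x_j$. We write $\osc_{ij}G(X)=G(X_{ij}^-)-G(X_{ij}^+)\ge0$.

\begin{corollary}\label{cor:osc}
There is an absolute constant $K'$ such that, for every regular $G$, every $d\ge1$, and $n$ independent uniform points $X$,
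\[
\sum_{i=1}^{n-d}\E\osc_{i,i+d}G(X)\le K'd^6.
\]
\end{corollary}

\begin{proof}
We may assume $d<n$. The sum ranges over the pairs of points $t<t+\ell$ of $X$ that have exactly $d-1$ points between them. Conditioning on such a pair shows that it equals
\[
\int_0^n\frac{n-1}n\binom{n-2}{d-1}\Big(\frac\ell n\Big)^{d-1}\Big(1-\frac\ell n\Big)^{n-d-1}W(\ell,d+1)\,d\ell.
\]
The factor in front of $W$ is the density of $n$ times a $\mathrm{Beta}(d,n-d)$ variable. Its sixth moment is at most $d(d+1)\cdots(d+5)$, so the result follows from Lemma~\ref{lem:window}.
\end{proof}

\subsection{Random Grouping}

For $0<\rho\le1$, let $\omega\subseteq[n]$ contain each rank independently with probability $\rho$, and call its elements \emph{marked}. The multiset $X^\omega$ is obtained by replacing each $x_u$ with $x_v$, where $v$ is the greatest marked rank at most $u$. If there is no such rank, $x_u$ is replaced with $0$.

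\begin{lemma}\label{lem:group}
For $n$ independent uniform points $X$, independent of $\omega$, we have $\E F(X^\omega)\le\E F(X)+O(\rho^{-7})$, with an absolute constant.
\end{lemma}

\begin{proof}
Let $G_\rho(X)$ be the average of $F(X^\omega)$ over $\omega$. We first check that it is regular. For fixed $\omega$, the relation $X\preceq X'$ is preserved by the rounding, which gives monotonicity. To compare $Z+r\pt0$ with $Z+r\pt n$, rank the added points first in the former and last in the latter, and give the points of $Z$ the same marks in both. The points of $Z$ are then rounded identically, so the values of $F$ differ by at most $r$.

The function $\psi(\rho)=\E F(X^\omega)$ is a polynomial with $\psi(1)=\E F(X)$. Differentiating with respect to the probability of each mark gives
\begin{equation}\label{eq:russo}
-\psi'(\rho)=\sum_{u=1}^n\E\big[F(X^{\omega\setminus\{u\}})-F(X^{\omega\cup\{u\}})\big].
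\end{equation}
We split each term according to the nearest marked ranks $i<u<j$, taking $i=0$ or $j=n+1$ when there is none on that side. Put $d=j-i\ge2$. Each pair $(i,j)$ arises from fewer than $d$ values of $u$, and changing the mark of $u$ moves fewer than $d$ points. For each $d$, at most two pairs have $i=0$ or $j=n+1$. Together, they contribute at most $2d^2(1-\rho)^{d-2}$.

Now fix $1\le i<u<j\le n$. The ranks $i$ and $j$ are the nearest marks with probability $\rho^2(1-\rho)^{d-2}$. On this event, let $\omega'$ be any marking that contains $i$ and $j$ and agrees with $\omega$ outside $\{i,\dots,j\}$. Comparing rank by rank, we have
\[
(X_{ij}^-)^{\omega'}\preceq X^{\omega\setminus\{u\}}
\qquad\text{and}\qquad
X^{\omega\cup\{u\}}\preceq(X_{ij}^+)^{\omega'}.
\]
Thus the difference in~\eqref{eq:russo} is at most $F((X_{ij}^-)^{\omega'})-F((X_{ij}^+)^{\omega'})$. The latter quantity is non-negative for every marking, and its average over all markings is $\osc_{ij}G_\rho(X)$. Its conditional average, given that $i$ and $j$ are marked, is therefore at most $\rho^{-2}\osc_{ij}G_\rho(X)$. It follows that the triple $(i,u,j)$ contributes at most $(1-\rho)^{d-2}\,\E\osc_{ij}G_\rho(X)$.

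By Corollary~\ref{cor:osc},
\[
-\psi'(\rho)\le\sum_{d\ge2}(1-\rho)^{d-2}\big(2d^2+K'd^7\big)=O(\rho^{-8}).
\]
Integrating from $\rho$ to $1$ completes the proof.
\end{proof}

\subsection{Balanced Blocks}

It remains to relate the colors to a random grouping.

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Rank the items by their points $x_1<\dots<x_n$. In this order, the colors are independent of each other and of $X$. Extend them to an infinite sequence and cut it into \emph{blocks} as follows: a block that starts with color $q$ ends as soon as its value of $\delta_q$ returns to $0$. Exactly half of the items of a block have color $q$, so the block splits into pairs of different colors.

Let $X^B$ be obtained by replacing each point with the first point of its block. Take an optimal ordinary packing for $X^B$ and regard its items as slots. If the last block extends beyond rank $n$, discard its slots and give each of its $T$ items a new bin. Otherwise, set $T=0$. In every other block, each item fits in all the slots of the block. We group these slots into dominoes and give each domino one of the pairs. By Lemma~\ref{lem:domino},
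\begin{equation}\label{eq:blocks}
\OPT\le F(X^B)+T.
\end{equation}

The sizes of the blocks are independent, identically distributed, and almost surely finite. A block has $2k$ items with probability
\[
f_k=\frac1k\binom{2k-2}{k-1}\sum_qp_q^k(1-p_q)^k.
\]
Consecutive Catalan numbers have ratio less than $4$, so $f_{k+1}\le4p(1-p)f_k=(1-\eta)f_k$, where $\eta=(1-2p)^2$. Hence $f_k\ge\eta\sum_{j\ge k}f_j$. In other words, given which of the ranks $2,4,\dots,2j-2$ end a block, rank $2j$ ends a block with probability at least $\eta$. In particular, $\Pr(T=t)\le(1-\eta)^{\lfloor t/2\rfloor}$, and so $\E T=O_p(1)$.

Let $\rho=\eta/2$. In a random marking, at least one of two given ranks is marked with probability at most $\eta$. By exposing the even ranks one at a time, we can therefore couple the colors with a marking $\omega$ so that, for every $j\ge1$, rank $2j$ ends a block whenever $2j$ or $2j+1$ is marked. This coupling does not involve $X$.

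Let $2\le u\le n$, and let $v\le u-1$ be marked. Then $2\lfloor v/2\rfloor$ is zero or ends a block, so the block of $u$ starts at a rank at least $2\lfloor v/2\rfloor+1\ge v$. Thus the $u$-th point of $X^B$ is at least the $(u-1)$-th point of $X^\omega$. This also holds when no such $v$ exists, since the latter point is then $0$. Giving the first item its own bin, we get $F(X^B)\le F(X^\omega)+1$. By~\eqref{eq:blocks} and Lemma~\ref{lem:group},
\[
\E\,\OPT\le\E F(X)+O(\rho^{-7})+1+\E T=\E\,\OPT_0+O_p(1).\qedhere
\]
\end{proof}

The condition $p<1/2$ is necessary, because the lower bounds of Theorem~\ref{thm:dominant} use equal lengths. Moreover, $C(p)$ cannot be replaced by a bound that tends to zero with $n$. Let each length be $L/2$ with probability $2/n$, and $L$ otherwise. With probability bounded away from zero, there are exactly two short items and they share a color, in which case $\pi=1$.

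\section{Concluding Remarks}\label{sec:final}

We have compared the CBPP with the BPP on the same items. The price of colors is at most the discrepancy of the sorted sequence, and the packing that proves this comes from one maximum flow computation. For random colors with $p<1/2$, the expected price is logarithmic for the worst lengths and bounded for independent lengths.

The random colorings used in the literature fall into all three regimes. The Zipf distribution of exponent $2$ used by \citet{borges23} has $p\ge6/\pi^2>1/2$, where $\pi$ has its usual meaning. Two uniform colors are critical. With three or more uniform colors and independent lengths, the expected optimum stays within a constant of the ordinary one, however many items there are. We have not optimized the constants, so these statements describe how the instances scale and are not numerical predictions. Theorem~\ref{thm:repair} does apply to individual instances: a benchmark in which colors raise the optimum substantially must let one color dominate some range of lengths.

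Three questions remain open. The first is the best constant in Theorem~\ref{thm:converse}. The second is the leading constant of the worst expected price at $p=1/2$. The third is the true growth of $C(p)$ as $p$ approaches $1/2$, for which our proof gives $O((1-2p)^{-14})$.

\end{document}
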